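# Sharp Minimax Delay for Online Detection of Weak Gaussian Correlation Changes in Any Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study a Gaussian stream whose correlation matrix $R_0$ changes by at least $\Delta$ in squared distance. Means and variances may also change, and the off-diagonal entries of $R_0$ are bounded away from $\pm1$. At average run length $\gamma$, we prove that the minimax conditional expected delay is $(1+o(1))n^*$, where $n^*$ is an explicit function of $R_0$, $\Delta$ and $\gamma$. The result holds as $\gamma\to\infty$ with $\log\gamma\ll n^*\le\gamma^{o(1)}$. It needs no condition on the dimension or on the spectrum of $R_0$. The lower bound applies even when the pre-change law is known. It is matched, within any fixed factor above one, by a window-limited procedure that knows neither $R_0$ nor $\Delta$ and has $n^*\log\gamma$ reference observations. This procedure has average run length at least $\gamma$ under every i.i.d. law. In the same regime, the worst-case CUSUM benchmark is attainable to first order if and only if the stable rank of $R_0$ is $o(\sqrt{\log\gamma})$.

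## 1 Introduction

A sequential detector should react quickly to a change and rarely raise a false alarm. When both distributions are known, the best delay at average run length $\gamma$ is asymptotically $\log\gamma$ divided by their Kullback–Leibler divergence, and CUSUM attains it (Lorden, 1971; Lai, 1998).

For correlation changes among many variables, neither distribution is usually known. Gao, Xie and Li (2025) compare the sample correlation matrix of a recent window with that of a reference sample, and allow the dimension $p$ to exceed both sample sizes. They approximate the delay of their sum-type statistic in terms of the summed squared change. Their simulations show delays near those of CUSUM, decreasing with $p$. This leaves a basic question open: what is the smallest possible delay at a given $R_0$, and when is CUSUM the right benchmark?

The offline optimality results closest to this question concern testing an identity covariance. Cai and Ma (2013) found the Frobenius separation rate, Butucea and Zgheib (2016) obtained sharp results under decay conditions, and Hansen, Ploberger and Tong (2026) proved local optimality in the proportional regime. Online, Li and Li (2023) bound the delay of a Frobenius-type covariance statistic, Moen (2025) obtains operator-norm rates up to logarithms, and Bao et al. (2026) develop a spectral procedure. Malinas et al. (2025) optimize within shrinkage-based rules with a known pre-change law. Banerjee, Firouzi and Hero (2018) optimize within rules based on one correlation summary. Bhattacharyya and Ramdas (2026) attain Lorden's constant by distribution-free methods for a given pair of laws. To our knowledge, the sharp minimax delay at a general high-dimensional correlation matrix has not been determined.

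We make three contributions. The delay statements concern Gaussian data and weak changes, as specified in Assumption 4.2.

1. We prove a lower bound with the exact constant at each $R_0$, uniformly in $p$. Singular matrices and strong factors are allowed.
2. We match it by a procedure with a finite-sample, distribution-free false alarm guarantee. The reference size it needs depends on $p$ only through $n^*$.
3. We characterize when ignorance of the post-change law has no first-order cost.

The formula for $n^*$ is the one suggested by testing in Gaussian sequence models, where Gaussian least favorable priors are classical (Ermakov, 1990; Ingster and Suslina, 2003; see also Laurent, Loubes and Marteau, 2012). The difficulty is that $n^*$ may be far smaller than $p$. A joint normal approximation for sample correlations is then unavailable, and the suggested perturbation of $R_0$ need not be positive semidefinite. We use instead a random triangular regression, whose mixture likelihood is driven by a single matrix recursion.

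Section 2 defines the problem and the benchmark, and Section 3 gives the procedure. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the Supplementary Material.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or linear map. Symmetric matrices carry the inner product $\langle M,M'\rangle=\frac12\operatorname{tr}(MM')$, with norm $|M|$. Thus $|R_1-R_0|^2=\sum_{i<j}(\rho_1(i,j)-\rho_0(i,j))^2$. Throughout, $L=\log\gamma$ and $g(v)=v-\log(1+v)$.

## 2 Problem Setup and Preliminaries

### 2.1 Problem Setup

The observations $x_1,x_2,\ldots\in\mathbb R^p$, $p\ge2$, are independent. They have law $P_0$ before an unknown time $\nu$ and law $P_1$ from then on. An independent reference sample of size $H$ is drawn from $P_0$.

Let $R_0$ be the correlation matrix of $P_0$. The class $\mathcal A(R_0,\Delta)$ consists of all Gaussian laws, with any means and positive variances, whose correlation matrix satisfies $|R_1-R_0|^2\ge\Delta$. This distance is the signal strength of the sum-type statistic of Gao, Xie and Li (2025).

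### 2.2 Performance Measures

For a stopping time $T$, let $\mathsf{ARL}(T)=\mathbb E_\infty T$. We use the conditional delay of Pollak (1985), maximized over the class:
$$\mathsf D(T)=\sup_{P_1\in\mathcal A(R_0,\Delta)}\ \sup_{\nu:\,\mathbb P_\infty(T\ge\nu)>0}\mathbb E_\nu[T-\nu+1\mid T\ge\nu].$$
Both expectations include the reference sample.

### 2.3 The Benchmark

For a symmetric operator $M$, define
$$q(M)=\max\{\operatorname{tr}(MV):V\succeq0,\ \operatorname{tr}g(V)\le2L\},\qquad \varphi_M(\theta)=-\theta\operatorname{tr}M-\tfrac12\log\det(I-2\theta M).$$
The functional $q$ is monotone and subadditive.

**Lemma 2.1.** *We have $q(M)\le2\sqrt L\|M\|_F+2L\|M\|$. If $0\ne M\succeq0$, then $q(M)$ is at least each of these two terms. In that case the maximizer is $V=(I-2\theta_*M)^{-1}-I$ for some $0<\theta_*<1/(2\|M\|)$, and*
$$L\le\theta_*q(M)=L+\varphi_M(\theta_*)\le2L.$$

Write a correlation matrix as $R=AA^\top$, where $A^\top A=\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_r>0)$. The rows $a_i$ of $A$ are unit vectors. For symmetric $r\times r$ matrices $G$, put
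$$\mathcal KG=AGA^\top,\qquad \mathcal DG=\tfrac12\{\operatorname{diag}(\mathcal KG)R+R\operatorname{diag}(\mathcal KG)\},\qquad \mathcal T=\mathcal K-\mathcal D.$$
The map $\mathcal T$ is the derivative at $G=0$ of the correlation matrix of $A(I+G)A^\top$. Hence $\Gamma(R)=\mathcal T\mathcal T^*$ is the classical asymptotic covariance of Gaussian sample correlations. Set
$$\lambda(R)=\|R\|,\qquad F(R)=\|R\|_F,\qquad \sigma(R)^2=\lambda(R)^2+F(R)^2/\sqrt L.$$

**Lemma 2.2.** *For every $R$, we have $\|\mathcal K\|=\lambda$, $\|\mathcal D\|\le\lambda$ and $\|\mathcal D\|_F\le F$. If the leading $k\times k$ block of $G$ vanishes, then*
$$\max(|\mathcal KG|,|\mathcal DG|)\le2\sqrt{\lambda\lambda_{k+1}}\,|G|.\tag{1}$$
*If $\max_{i\ne j}|\rho_{ij}|\le\bar\rho<1$, then $\|\Gamma\|\asymp\lambda^2$, $\|\Gamma\|_F\asymp F^2$ and $q(\Gamma)\asymp L\sigma^2$, with constants depending only on $\bar\rho$.*

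Unless another matrix is indicated, $\Gamma,\lambda,F,\sigma$ refer to $R_0$ and $q=q(\Gamma)$. Our benchmark is
$$n^*=q/\Delta .$$

## 3 Online Detection Procedure

### 3.1 Window-Limited Detection Statistics

Fix $\varepsilon\in(0,1/10)$ and integers $b\ge4$, $\kappa\ge1$, $J\ge0$. Cut the stream and the reference sample into blocks of $b+1$ observations. Replace each block by its sample correlation matrix, with undefined entries set to zero. Divide the reference blocks into $\ell$ disjoint batches of $(\kappa+2J)w$ blocks, where
$$\ell=\max\Big\{1,\Big\lfloor\frac{L}{3(\kappa+2J)}\Big\rfloor\Big\},\qquad w=\Big\lfloor\frac{H}{(b+1)(\kappa+2J)\ell}\Big\rfloor .$$

At the end of stream block $t$, use batch $t\bmod\ell$. For each $2\le m\le\min(t,w)$, let $Y_{1,0},\dots,Y_{m,0}$ be the latest $m$ stream blocks. Form group $a$ by attaching $\kappa$ reference blocks $Y_{a,1},\dots,Y_{a,\kappa}$ to $Y_{a,0}$. From $2Jm$ further reference blocks, form operators $\hat\Psi_1,\dots,\hat\Psi_J$. Each uses its own $m$ pairs $(Y,Y')$:
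$$\hat\Psi_jv=\frac1{2m}\sum_{(Y,Y')}\langle Y-Y',v\rangle(Y-Y').$$
For given $(t,m)$, all these blocks are distinct and are assigned by a fixed rule. For $\theta>0$ and $s_a=(a-1)/m$, define
$$S_a=\sum_{a'<a}\Big(Y_{a',0}-\frac1\kappa\sum_{j=1}^\kappa Y_{a',j}\Big),\qquad c_a=\frac{2\theta}m\sum_{j=0}^J\{2\theta(1-s_a)\}^j\,\hat\Psi_j\cdots\hat\Psi_1S_a,$$
$$Z_{t,m}(\theta)=\prod_{a=1}^m\frac{\exp\langle c_a,Y_{a,0}\rangle}{(\kappa+1)^{-1}\sum_{j=0}^\kappa\exp\langle c_a,Y_{a,j}\rangle}.$$

The term $j=0$ in $c_a$ produces a sum-type statistic built from distinct blocks. The other terms adjust for strong factors. Each ratio is a soft-rank e-value (Wang and Ramdas, 2022). Learning its direction from earlier data follows Lorden and Pollak (2005) and Shekhar and Ramdas (2024).

### 3.2 Threshold Selection

Let $\bar Y_a$ be the mean of group $a$, and let
$$\omega=\max_{a\ne a',\,j,j'}|\langle Y_{a,j}-\bar Y_a,\,Y_{a',j'}-\bar Y_{a'}\rangle|.$$
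Let $Z_{t,m}$ be the average of $Z_{t,m}(\theta)$ over $\theta\in(1+\varepsilon)^{\mathbb Z}$ with $1/m\le\theta\omega\le m$. Set it to zero if $\omega=0$. The stopping time is
$$\hat T=\lceil2\gamma\rceil\wedge\inf\{(b+1)t:\ Z_{t,m}\ge2\gamma m^2\text{ for some }m\}.$$
No simulation is needed to set the threshold.

## 4 Theoretical Analysis

**Theorem 4.1 (ARL guarantee).** *For every law $P_0$ on $\mathbb R^p$, every $H$ and every $\gamma>1$, we have $\mathbb P_\infty(\hat T<\lceil2\gamma\rceil)\le1/2$. Hence $\mathsf{ARL}(\hat T)\ge\gamma$.*

The delay results concern arbitrary sequences $(p,P_0,\Delta,\gamma)$ satisfying the following condition.

**Assumption 4.2.** *The law $P_0$ is Gaussian with positive variances, and $\max_{i\ne j}|\rho_0(i,j)|\le\bar\rho$ for a fixed $\bar\rho<1$. Moreover, $L\to\infty$, $n^*/L\to\infty$ and $\log n^*=o(L)$.*

**Theorem 4.3 (Lower bound).** *Under Assumption 4.2, every stopping time with $\mathsf{ARL}(T)\ge\gamma$ under $P_0$ satisfies*
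$$\mathsf D(T)\ge(1-o(1))n^*,$$
*even if it is designed with knowledge of $P_0$ and $\Delta$.*

**Theorem 4.4 (Attainment).** *For every $\varepsilon\in(0,1/10)$ there are $b,\kappa,J$, depending only on $\varepsilon$ and $\bar\rho$, such that under Assumption 4.2 with $H\ge n^*L$,*
$$\mathsf D(\hat T)\le(1+11\varepsilon+o(1))n^*.$$

Under these conditions the minimax delay is therefore $(1+o(1))n^*$. This holds whether the ARL constraint is imposed at the single known law $P_0$ or at all i.i.d. laws.

For comparison, let $I_\Delta=\inf_{P_1\in\mathcal A(R_0,\Delta)}\mathrm{KL}(P_1\|P_0)$. Then $L/I_\Delta$ is the worst-case value of the CUSUM benchmark.

**Corollary 4.5.** *Under Assumption 4.2,*
$$n^*\asymp\frac{\|R_0\|_F^2\sqrt{\log\gamma}+\|R_0\|^2\log\gamma}{\Delta}.$$
*In terms of the stable rank $F^2/\lambda^2$:*

1. *If $F^2/\lambda^2\gg\sqrt L$, then $n^*\sim\sqrt{2L}\,F^2/\Delta$.*
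2. *If $F^2/\lambda^2\ll\sqrt L$, then $n^*\sim2L\|\Gamma\|/\Delta$.*
3. *We have $n^*\sim L/I_\Delta$ if and only if $F^2/\lambda^2=o(\sqrt L)$.*

## 5 Examples

Write $\Delta=\binom p2\bar\delta^2$, so that $\bar\delta$ is the root mean square change per pair. Both examples are subject to Assumption 4.2.

**Independent coordinates.** If $R_0=I$, then $\Gamma$ is the identity on off-diagonal entries. Hence $n^*=v/\bar\delta^2$, where $v>0$ solves $g(v)=2L/\binom p2$. For $p\gg\sqrt L$, this gives $n^*\sim2\sqrt{2L}/(p\bar\delta^2)$.

**One strong factor.** Let all off-diagonal entries equal a fixed $\rho\in(0,1)$, and let $p\to\infty$. The off-diagonal entries of $\mathcal T(e_1e_1^\top)$ equal $(1-\rho)\lambda/p$. By (1) with $k=1$, we get $\|\Gamma\|\sim p^2\rho^2(1-\rho)^2$. Hence $n^*\sim4\rho^2(1-\rho)^2L/\bar\delta^2$.

Adding variables shortens the optimal delay in the first example, but not in the second.

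## 6 Discussions and Conclusion

For weak Gaussian changes, $n^*$ is the attainable benchmark in every dimension. An unknown baseline and a distribution-free false alarm requirement cost nothing to first order once $H\ge n^*\log\gamma$. An unknown direction of change does have a cost, governed by the stable rank of $R_0$.

The results do not cover delays of order $\log\gamma$ or smaller, or sparsity-constrained classes. The lower bound uses the freedom of the post-change variances. It also bounds Lorden's larger delay criterion, whereas the upper bound is proved for Pollak's. We have not optimized $b,\kappa,J$, and we make no claim about finite-sample delay.

## References

- Abdesselam, A. and Rivasseau, V. (1995). Trees, forests and jungles: a botanical garden for cluster expansions. *Lecture Notes in Physics* 446.
- Banerjee, T., Firouzi, H. and Hero, A. O. (2018). Quickest detection for changes in maximal kNN coherence of random matrices. arXiv:1508.04720.
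- Bao, Z., Cheong, K. M., Li, Y. and Qiu, J. (2026). A spectral approach for online covariance change point detection. arXiv:2601.22602.
- Bhattacharyya, S. and Ramdas, A. (2026). Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179.
- Brydges, D. and Kennedy, T. (1987). Mayer expansions and the Hamilton–Jacobi equation. *J. Stat. Phys.* 48.
- Butucea, C. and Zgheib, R. (2016). Sharp minimax tests for large covariance matrices and adaptation. arXiv:1409.1429.
- Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19.
- Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* 35.
- Gao, J., Xie, L. and Li, Z. (2025). Online window-limited change detection in correlation structure. arXiv:2502.01010.
- Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.
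- Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.
- Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inf. Theory* 44.
- Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.* 6.
- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
- Li, L. and Li, J. (2023). Online change-point detection in high-dimensional covariance structure with application to dynamic networks. arXiv:1911.07762.
- Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42.
- Lorden, G. and Pollak, M. (2005). Nonanticipating estimation applied to sequential analysis and changepoint detection. *Ann. Statist.* 33.
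- Malinas, R., Song, D., Robinson, B. D. and Hero, A. O. (2025). High-dimensional sequential change detection. arXiv:2502.05377.
- Moen, P. A. J. (2025). A grid-based methodology for fast online changepoint detection. arXiv:2504.09573.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206.
- Pollak, M. (1985). Optimal detection of a change in distribution. *Ann. Statist.* 13.
- Shekhar, S. and Ramdas, A. (2024). Nonparametric two-sample testing by betting. *IEEE Trans. Inf. Theory* 70.
- Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *J. R. Stat. Soc. B* 84.

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 2.1

Let $0\ne M\succeq0$ and $0<\theta<1/(2\|M\|)$. The concave function $V\mapsto\theta\operatorname{tr}(MV)-\frac12\operatorname{tr}g(V)$ has maximum $\varphi_M(\theta)$, attained at $V_\theta=(I-2\theta M)^{-1}-I$. Thus $\theta q(M)\le L+\varphi_M(\theta)$. Equality holds when $\operatorname{tr}g(V_\theta)=2L$, which occurs at some $\theta_*$ by continuity. The inequality $\log(1+v)-v/(1+v)\le g(v)$ for $v\ge0$ gives $\varphi_M(\theta_*)\le L$.

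As in Laurent and Massart (2000), the upper bound follows from $\varphi_M(\theta)\le\theta^2\|M\|_F^2/(1-2\theta\|M\|)$ by optimizing over $\theta$. It extends to symmetric $M$ through $q(M)\le q(M_+)$. For the lower bounds, use $g(v)\le\min(v^2/2,v)$ and take $V$ proportional to $M$ or of rank one. ∎

### A.2 Proof of Lemma 2.2

We have $\mathcal K^*\mathcal KG=\Lambda G\Lambda$, with eigenvalues $\lambda_i\lambda_j$ for $i\le j$. This proves the claims about $\mathcal K$.

Put $w_i=\sum_j\rho_{ij}^2=(R^2)_{ii}$, so that $w_i\le\lambda$ and $\sum_iw_i=F^2$. Then
$$\|\mathcal DG\|_F^2\le\sum_iw_i(a_i^\top Ga_i)^2\le\lambda\|GA^\top\|_F^2\le\lambda^2\|G\|_F^2.\tag{2}$$
For a standard Gaussian $G$, we have $\mathbb E(a_i^\top Ga_i)^2=2$, which gives $\|\mathcal D\|_F\le F$. For (1), write $G=G'+G'^\top$, where the first $k$ columns of $G'$ vanish and $\|G'\|_F\le\|G\|_F$. Then argue as in (2).

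It follows that $\|\Gamma\|\le4\lambda^2$ and
$$\|\mathcal T\mathcal T^*-\mathcal K\mathcal K^*\|_F\le3\lambda F,\qquad \|\mathcal T^*\mathcal T-\mathcal K^*\mathcal K\|_F\le3\lambda F,\qquad \|\Gamma\|_F=F^2/\sqrt2+O(\lambda F).\tag{3}$$

It remains to show $\|\Gamma\|\gtrsim\lambda^2$. Let $\alpha=Ae_1$, so that $\|\alpha\|^2=\lambda$ and $R\alpha=\lambda\alpha$. Then
$$\|\mathcal T\|\ge\alpha^\top\mathcal T(e_1e_1^\top)\alpha/\lambda=\sum_i\alpha_i^2(1-\alpha_i^2).$$
Since $|\rho_{ij}|\ge|\alpha_i\alpha_j|-\{(1-\alpha_i^2)(1-\alpha_j^2)\}^{1/2}$, at most one index has $\alpha_i^2>(1+\bar\rho)/2$. Hence $\|\mathcal T\|\ge(\lambda-1)(1-\bar\rho)/2$. Also $\|\mathcal T\|\ge1-\bar\rho^2$, since $(1-\rho_{12}^2)^2$ is a diagonal entry of $\Gamma$. Together these give $\|\mathcal T\|\ge\lambda(1-\bar\rho)/3$.

Finally, $\|\Gamma\|_F\gtrsim F^2$ follows from (3) when $\lambda/F$ is small, and from $\|\Gamma\|_F\ge\|\Gamma\|$ otherwise. Lemma 2.1 gives the order of $q$. ∎

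### A.3 Proof of Theorem 4.1

Fix $(t,m)$. Condition on the $\hat\Psi_j$ and on each group as a multiset. This fixes $\omega$, and hence the grid. Under $\mathbb P_\infty$, the $Y_{a,0}$ are independent uniform draws from their groups, and $c_a$ depends only on earlier draws. Each factor of $Z_{t,m}(\theta)$ therefore has conditional mean one, so $\mathbb E_\infty Z_{t,m}\le1$.

There are at most $\gamma$ block times up to $\lceil2\gamma\rceil$. By Markov's inequality, the probability of any threshold crossing is at most $\gamma\sum_{m\ge2}(2\gamma m^2)^{-1}\le1/2$. ∎

### A.4 Proof of Theorem 4.3

We may take $P_0=N(0,R_0)$ and write $x=Az$ with $z\sim N(0,I_r)$. Fix a small $\varepsilon>0$, and then $\delta>0$ sufficiently small in terms of $\varepsilon,\bar\rho$. Put $n=\lfloor(1-3\varepsilon)n^*\rfloor$. Constants $C$ depend only on $\bar\rho$, while $O(\cdot)$ may depend on $\delta$. We repeatedly use $\lambda\le\sigma$, $F^2\le\sqrt L\sigma^2$ and $L=o(n)$.

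**Step 1: splitting the spectrum.** Let $k$ be the number of eigenvalues above $\delta^2\sigma$, so $k\le\sqrt L/\delta^4$. Let $\Pi$ project symmetric matrices onto their leading $k\times k$ block, a space of dimension $O(L)$. Define
$$\Gamma'=\Pi\mathcal T^*\mathcal T\Pi\ \oplus\ \operatorname{diag}(\lambda_i\lambda_j:\ i<j,\ j>k),$$
with value zero on the remaining diagonal coordinates. Put $D=\mathcal T^*\mathcal T-\Gamma'$. Since $\mathcal K^*\mathcal K$ commutes with $\Pi$, (1) and (3) give
$$\|D\|\le C\delta\sigma^2,\qquad \|D\|_F\le4\lambda F=o(\sqrt L\sigma^2).\tag{4}$$
Hence $q(\Gamma')\ge(1-C\delta-o(1))q$.

Apply Lemma 2.1 to $\Gamma'$ with $(1-\varepsilon)L$ in place of $L$, and call the resulting parameters $\theta,V$. By convexity of $g$,
$$\theta\asymp\sigma^{-2},\qquad \operatorname{tr}g(V)=2(1-\varepsilon)L,\qquad \operatorname{tr}(\Gamma'V)\ge(1-\varepsilon)q(\Gamma').\tag{5}$$

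**Step 2: the prior.** In an orthonormal eigenbasis of $\Gamma'$ on the leading block, let $v_l$ be the eigenvalues of $V$. Call $l$ *large* if $v_l>1/\delta$, and *small* otherwise. For large $l$ we have $v_l\le(1+\varepsilon/2)g(v_l)$. In particular $\sum_lv_l=O(L)$.

Let $h$ have independent coordinates, with $h_l\sim N(0,v_l)$ for small $l$ and $h_l=\sqrt{v_l}$ for large $l$. Condition on $|h|^2\le\sqrt{nL}$, an event of probability $1-o(1)$. Put $E=h/\sqrt n$, so that $|E|=o(1)$ uniformly. Give $(z_1,\dots,z_k)$ the law $N(0,(I-E)^{-1})$.

Put $\tau=2\theta/n$ and $\eta=\tau F^2=O(\sqrt L/n)$. For $j>k$ and $i<j$, draw independent $B_{ji}\sim N(0,\tau\lambda_i\lambda_j)$. With fresh standard normal noise $\xi_j$ for each observation, set
$$z_j=\sum_{i<j}B_{ji}z_i+\Big(1-\tau\lambda_j\sum_{i<j}\lambda_i\Big)^{1/2}\xi_j.\tag{6}$$
The ordering of the eigenvalues gives $\tau\lambda_j\sum_{i<j}\lambda_i\le\eta$, so this is well defined. Let $\Omega$ be the covariance of $z$ given $(E,B)$. The random post-change law is $N(0,A\Omega A^\top)$.

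With $y_{ij}=2\theta\lambda_i\lambda_j\le C\delta^2$, the coefficient $\sqrt nB_{ji}$ has variance $y_{ij}$. The corresponding eigenvalue of $V$ is $v_{ij}=y_{ij}/(1-y_{ij})$, and $y_{ij}^2/2\le g(v_{ij})$.

**Step 3: the likelihood ratio.** Let $\mathcal L$ be the mixture likelihood ratio of $n$ observations against $P_0$. We show that, under the mixture,
$$\log\mathcal L\le(1-\varepsilon/2)L+o_P(L).\tag{7}$$

For the leading $k$ coordinates, let $y=n^{-1/2}\sum_t(z^{(t)}z^{(t)\top}-I_k)$. Given $h$, their log likelihood ratio is
$$\langle h,y\rangle+\tfrac n2\{\operatorname{tr}E+\log\det(I-E)\}\le\langle h,y\rangle-\beta|h|^2/2,$$
where $\beta=1-o(1)$ is deterministic. Integrating over $h$ bounds their contribution to $\log\mathcal L$ by
$$\frac12\sum_{\text{small}}\Big\{\frac{v_ly_l^2}{1+\beta v_l}-\log(1+\beta v_l)\Big\}+\sum_{\text{large}}\Big\{\sqrt{v_l}\,y_l-\frac{\beta v_l}2\Big\}+o(1).\tag{8}$$
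Whitening these coordinates gives $|y-h-y^\circ|=o_P(\sqrt L)$, where $y^\circ$ has the null law and is independent of $h$. The vector $y^\circ$ has identity covariance. Any quadratic form in $y^\circ$ with bounded operator norm has variance $O(k^2+k^4/n)=o(L^2)$. By Chebyshev's inequality, (8) equals
$$\tfrac12\sum_{\text{small}}g(v_l)+\tfrac12\sum_{\text{large}}v_l+o_P(L).\tag{9}$$

Now let $\mathbf z_j\in\mathbb R^n$ collect the observations of coordinate $j$. Integrating out $B$ in (6) shows that, for $j>k$,
$$\mathbf z_j\mid\mathbf z_{<j}\sim N(0,I_n+\tau\lambda_jX_j),\qquad X_j=\sum_{i<j}\lambda_i(\mathbf z_i\mathbf z_i^\top-I_n).$$
We claim that, uniformly in $j>k$,
$$\|X_j\|_F^2\le n^2\sum_{i<j}\lambda_i^2+o_P(n^2F^2).\tag{10}$$
For $j=k+1$, this holds because the Gram matrix of $\mathbf z_1,\dots,\mathbf z_k$ has norm $n(1+o_P(1))$, and $\sqrt n\sum_{i\le k}\lambda_i=o(nF)$.

Stop the recursion when $\|X_j\|_F>2nF$. Before that time, $\|\tau\lambda_jX_j\|_F=O(L^{1/4})$. The increment of $\|X_j\|_F^2$ is
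$$2\lambda_j\operatorname{tr}\{X_j(\mathbf z_j\mathbf z_j^\top-I)\}+\lambda_j^2(\|\mathbf z_j\|^4-2\|\mathbf z_j\|^2+n).$$
The conditional means of the first terms are nonnegative and sum to at most $8\eta n^2F^2$. Their conditional variances sum to $O(\sqrt Ln^2F^4)$. Also, $\|\mathbf z_j\|^2$ has conditional mean $n+o(n)$ and variance $O(n)$. The second term is thus within $o(n^2\lambda_j^2)$ of $n^2\lambda_j^2$ in conditional $L^1$. Doob's and Markov's inequalities give (10) up to and including the stopping index. Stopping therefore has probability $o(1)$, which proves (10).

The log likelihood ratio of $\mathbf z_j$ given $\mathbf z_{<j}$ has conditional mean
$$\tfrac12\operatorname{tr}g(\tau\lambda_jX_j)\le\frac{\|\tau\lambda_jX_j\|_F^2}{4(1-\eta)},$$
because $\tau\lambda_jX_j\succeq-\eta I$. Its conditional variance is $\frac12\|\tau\lambda_jX_j\|_F^2$. Since $\tau^2n^2F^4=O(L)$, (10) bounds the total contribution of these coordinates by $\frac14\sum y_{ij}^2+o_P(L)$. Together with (5) and (9), this proves (7).

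**Step 4: the size of the change.** Let $G=E+B+B^\top$, with $E$ padded by zeros. Before the conditioning on $h$, it is Gaussian. The variable $n\langle G,\Gamma'G\rangle$ has mean at least $(1-C\delta^2)\operatorname{tr}(\Gamma'V)$. Its variance is at most $2\delta^{-2}\|\Gamma'\|_F^2=o(q^2)$.

The covariance of $\sqrt nG$ is at most $V$, and its mean has squared norm at most $4L$. By (4),
$$n\mathbb E|\langle G,DG\rangle|\le q\big((D^2)^{1/2}\big)+4L\|D\|\le(C\delta+o(1))q.$$
Consequently $n\mathbb E|\mathcal TG|^2=O(q)$, and
$$\mathbb P\{n|\mathcal TG|^2\ge(1-2\varepsilon)q\}\ge3/4-o(1).\tag{11}$$

We next control the nonlinear terms. Put $N=\Omega-I$ and condition on $E$. A subscript $<j$ denotes the first $j-1$ coordinates, and $B_j$ is row $j$ of $B$. Define
$$\Phi_j=\mathbb E\|(\Lambda^{1/2}N\Lambda^{1/2})_{<j}\|_F^2,\qquad t_j=\operatorname{tr}(\Lambda N)_{<j},\qquad U_j=F^2+\Phi_j+\mathbb Et_j^2.$$
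By (6), $N_{j,<j}=B_j\Omega_{<j}$. Given the earlier rows of $B$, the entry $N_{jj}$ has mean $\tau\lambda_jt_j$ and variance $2\tau^2\lambda_j^2\|(\Lambda^{1/2}\Omega\Lambda^{1/2})_{<j}\|_F^2$. Therefore
$$\mathbb EN_{jj}^2\le4\tau^2\lambda_j^2U_j,\qquad \Phi_{j+1}-\Phi_j\le8\tau\lambda_j^2U_j,\qquad U_{j+1}\le(1+15\tau\lambda_j^2)U_j.$$
As $U_{k+1}\le3F^2$, we obtain
$$U_j\le4F^2,\qquad \Phi_j\le C(\lambda^2|E|^2+\tau F^4)=O_P(q/n).$$
Now $(N-G)_{j,<j}=B_jN_{<j}$, so
$$\mathbb E|\mathcal K(N-G)|^2\le C\big(\lambda^2|E|^4+\eta\max_j\Phi_j+\tau^2\lambda^2F^4\big)=o_P(q/n).\tag{12}$$

For a unit vector $a$, let $\chi_j=\mathbb E\|\Lambda_{<j}^{1/2}\Omega_{<j}a_{<j}\|^2$. Terms odd in $B_j$ have mean zero, so
$$\chi_{j+1}\le(1+\tau\lambda_j^2)\chi_j+C\lambda_ja_j^2.$$
Hence $\chi_j\le C\lambda$. The part of $a^\top Na$ outside the leading block is
$$2\sum_{j>k}a_jB_j\Omega_{<j}a_{<j}+\sum_{j>k}a_j^2N_{jj}.$$
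The first sum is a martingale. The whole expression has second moment at most $C(\tau\lambda^2+\tau^2\lambda^2F^2)=O(1/n)$, and so does $a^\top Ba$.

Apply this to the rows of $A$, and write $d_i=(\mathcal KN)_{ii}$. Using (2), (12) and $\sum w_i=F^2=o(q)$, we obtain
$$|\mathcal T(N-G)|^2=o_P(q/n),\qquad |\mathcal KN|^2+\sum_iw_id_i^2=O_P(q/n).\tag{13}$$
We also obtain $\max_i\mathbb P(|d_i|>\iota)\to0$ for some deterministic $\iota\to0$.

For pairs with $|d_i|,|d_j|\le\iota$, Taylor's formula gives
$$(R_1-R_0)_{ij}=(\mathcal TN)_{ij}+O(\iota)\{|(\mathcal KN)_{ij}|+|\rho_0(i,j)|(|d_i|+|d_j|)\}.\tag{14}$$
The other pairs contribute $o(q/n)$ in expectation to $|\mathcal TG|^2$. This follows from Cauchy–Schwarz and the Gaussian bound $\mathbb E(\mathcal TG)_{ij}^4\le3\{\mathbb E(\mathcal TG)_{ij}^2\}^2$. By (13) and (14),
$$|R_1-R_0|\ge|\mathcal TG|-o_P(\sqrt{q/n}).$$
By (11), the prior eventually gives mass at least $1/2$ to $\mathcal A(R_0,\Delta)$.

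**Step 5: change of measure.** We follow Lai (1998). There is a $\nu$ with $\mathbb P_\infty(T\ge\nu)>0$ and
$$\mathbb P_\infty(T<\nu+n\mid T\ge\nu)\le2n/\gamma,$$
since otherwise $\mathbb E_\infty T\le\gamma/2$. The data before $\nu$ are independent of the prior and of later observations. By (7), the same conditional probability under the mixture is at most
$$e^{(1-\varepsilon/3)L}\,2n/\gamma+o(1)=o(1).$$
It is therefore $o(1)$ for some member of $\mathcal A(R_0,\Delta)$. Hence $\mathsf D(T)\ge(1-o(1))n$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

### A.5 Correlation Matrices of Short Blocks

Let $Y$ be the sample correlation matrix of $b+1$ i.i.d. Gaussian observations with any correlation matrix $R$. Put $\zeta=Y-\mathbb EY$, and let $\Psi(R)$ be its covariance operator. In this subsection $\lambda,F$ refer to $R$, and $M\otimes M$ denotes the map $W\mapsto MWM$.

**Lemma A.1.** *For each $k\ge4$ and all $b\ge b_0(k)$, the following hold uniformly in $p$ and $R$.*

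*(a) $\mathbb EY=f(R)$ entrywise, where $f(0)=0$ and $|f'-1|\le2/b$.*

*(b) $\|b\Psi(R)\|\le\|\Gamma(R)\|+C\lambda^2/\sqrt b$, with $C$ absolute.*

*(c) $\|b\Psi(R)-f(R)\otimes f(R)\|_F\le C_b\lambda F$.*

*(d) $\|\langle\zeta,W\rangle\|_{L^k}\le C_{b,k}\lambda|W|$. If $\zeta'$ comes from an independent block with correlation $R'$, then $\|\langle\zeta,\zeta'\rangle\|_{L^k}\le C_{b,k}F(R)F(R')$.*

We use two published results.

The first is Pisier's (1986) inequality. For a centered Gaussian vector $x$ with independent copy $\tilde x$,
$$\|\phi(x)-\mathbb E\phi(x)\|_{L^k}\le\tfrac\pi2\|\nabla\phi(x)^\top\tilde x\|_{L^k}.\tag{15}$$

The second is the tree formula for cumulants (Brydges and Kennedy, 1987; Abdesselam and Rivasseau, 1995). Let $x_1,\dots,x_4$ be jointly Gaussian standard vectors with cross-covariances $\rho_{ij}I$. The joint cumulant of $\phi_1(x_1),\dots,\phi_4(x_4)$ is a sum over trees $\mathsf t$ on four vertices. The term for $\mathsf t$ is an average of expectations of
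$$\prod_{ij\in\mathsf t}(\rho_{ij}\nabla_i\cdot\nabla_j)\prod_i\phi_i(x_i)$$
under Gaussian laws with the same marginals.

We apply these results to functions such as $u(x)=x/\|x\|$ on $\mathbb R^b$. Its derivatives of order $j$ lie in Gaussian $L^k$ when $jk<b$, so smooth approximation justifies their use.

**Proof.** After centering and scaling, $Y_{ij}=u(x_i)^\top u(x_j)$ in distribution. Here the $x_i\in\mathbb R^b$ are standard Gaussian with cross-covariances $\rho_{ij}I_b$. Write $u_i=u(x_i)$.

(a) The Hermite expansion gives $f(\rho)=\sum_{j\text{ odd}}\beta_j\rho^j$ with $\beta_j\ge0$. Thus $\beta_1\le f'\le\sum j\beta_j$. The claim follows from
$$\beta_1=(\mathbb E\|x\|)^2/b\ge1-1/b,\qquad \sum j\beta_j=\mathbb E\|\nabla u\|_F^2=\frac{b-1}{b-2}.$$

(b) We may assume $W$ has zero diagonal, and we denote its rows by $W_i$. Put
$$t_i=\sqrt b/\|x_i\|,\qquad y_i=\sum_jW_{ij}x_j,\qquad y_i'=\sum_jW_{ij}(t_j-1)x_j.$$
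We have $\|t_i-1\|_{L^k}\le C_k/\sqrt b$. For centered $\phi$, (15) and Minkowski's inequality give
$$\Big\|\sum_jW_{ij}\phi(x_j)\Big\|_{L^k}\le C_k\sqrt\lambda\,\|W_i\|\,\|\nabla\phi\|_{L^k}.$$
Each coordinate of $(t_j-1)x_j$ is odd and has gradient of order $b^{-1/2}$ in $L^k$. Hence $\|y_i'\|_{L^k}\le C_k\sqrt\lambda\|W_i\|$.

Let $Y^0$ be the linearization of $Y$ in the sample covariance. It has covariance $\Gamma(R)/b$. The gradients in $x_i$ are
$$b\nabla_i\langle W,Y\rangle=t_i(I-u_iu_i^\top)(y_i+y_i'),\qquad b\nabla_i\langle W,Y^0\rangle=y_i-(WR)_{ii}x_i.\tag{16}$$
Their difference is
$$(t_i-1)y_i-\{t_i^3x_i^\top y_i/b-(WR)_{ii}\}x_i+t_i(I-u_iu_i^\top)y_i'.$$
The $b$ coordinate pairs of $(x_i,y_i)$ are i.i.d. Gaussian with covariance $(WR)_{ii}$. The coordinates of $y_i$ have variance at most $\lambda\|W_i\|^2$. By Hölder's inequality, each of the three terms has $L^2$ norm at most $C\sqrt\lambda\|W_i\|$. Inequality (15) then gives $\operatorname{Var}\langle W,Y-Y^0\rangle\le C\lambda^2|W|^2/b^2$, which proves (b).

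(c) Rotational invariance gives $\mathbb Eu_iu_j^\top=f(\rho_{ij})I_b/b$. Therefore
$$b\operatorname{Cov}(Y_{ij},Y_{i'j'})-f(\rho_{ii'})f(\rho_{jj'})-f(\rho_{ij'})f(\rho_{ji'})$$
is $b$ times a sum of $b^2$ fourth cumulants. By the tree formula and Hölder's inequality, its absolute value is at most $C_b\sum_{\mathsf t}\prod_{e\in\mathsf t}|\rho_e|$. For each tree, sum $\prod_e\rho_e^2$ over the four indices. Removing two leaves costs at most $\lambda^2$, because $w_i\le\lambda$. The last edge contributes $F^2$. This proves (c).

(d) The first bound follows from (15), (16) and the estimates above. For the second, let $U,U'$ have rows $u_i,u_i'$. Then $\langle Y,Y'\rangle=\frac12\|U^\top U'\|_F^2$. Centering both arguments increases the $L^k$ norm by at most a factor of four.

Each entry of $U^\top U'$ has the form $\sum_i\phi(x_i)\psi(x_i')$ with $\phi,\psi$ odd. Apply (15) in $x$ and then in $x'$. Given $(x,x')$, the result is a Gaussian polynomial of degree two, with second moment
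$$\sum_{i,j}\rho_{ij}\rho'_{ij}\,\{\nabla\phi(x_i)^\top\nabla\phi(x_j)\}\{\nabla\psi(x_i')^\top\nabla\psi(x_j')\}.$$
Moment equivalence for Gaussian polynomials and Minkowski's inequality bound the squared $L^{2k}$ norm of the entry by $C_{b,k}\sum|\rho_{ij}\rho'_{ij}|\le C_{b,k}F(R)F(R')$. Summing over the $b^2$ entries proves (d). ∎

### A.6 Proof of Theorem 4.4

Take any sequence of alternatives in $\mathcal A(R_0,\Delta)$. Constants $C$ depend only on $\varepsilon,\bar\rho$, while $\lesssim$ and $O(\cdot)$ may also depend on $b,\kappa,J$. We choose $J$ and $\kappa$ large, and then $b\ge b_0(2^{J+2})$ large. Put $m=\lceil(1+10\varepsilon)n^*/b\rceil$. Eventually $m\le w$. We first analyze a window of $m$ post-change blocks.

**Step 1: scaling.** Let $\mu=f(R_1)-f(R_0)$ and $Q=bm|\mu|^2$. By Lemma A.1(a), $Q\ge(1+9\varepsilon)q$ and $L|R_1-R_0|^2=o(Q)$. It follows that $L\sigma(R_i)^2\le CQ$ for $i=0,1$.

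Multiply every $Y$ by $\sqrt{bL/Q}$ and divide every $\theta$ by $bL/Q$. This leaves the statistics and $\theta\omega$ unchanged. In these units, let $\zeta_0,\zeta_1$ be centered reference and stream blocks, with covariances $\Psi_0,\Psi_1$. Put $\tilde\Gamma=L\Gamma/Q$. Lemma A.1 and (3) give, eventually,
$$|\mu|^2=L/m,\qquad \|\Psi_i\|\le C,\qquad \|\Psi_i\|_F\le C\sqrt L,\qquad \|\Psi_1-\Psi_0\|_F=o(\sqrt L),\tag{17}$$
$$\|\Psi_0\|\le\|\tilde\Gamma\|+C/\sqrt b,\qquad \|\Psi_0-\tilde\Gamma\|_F\le(C/b+o(1))\sqrt L.\tag{18}$$
Here the terms $C_b\lambda F$ become $O(L^{1/4})$. For $k\le2^{J+2}$, deterministic $v$ and independent copies,
$$\|\langle\zeta_i,v\rangle\|_{L^k}\lesssim|v|,\qquad \|\langle\zeta_i,\zeta_j'\rangle\|_{L^k}\lesssim\sqrt L.\tag{19}$$

Let $\theta_*$ belong to $\Gamma$ as in Lemma 2.1, and put $\theta_0=\theta_*q/L\in[1,2]$. The rescaled geometric grid has a point $\theta\in[(1+3\varepsilon)\theta_0,(1+5\varepsilon)\theta_0]$. Then $\theta\tilde\Gamma=\alpha\theta_*\Gamma$ for some $\alpha\le1-2\varepsilon$, so $\varphi_{\tilde\Gamma}(\theta)\le(\theta_0-1)L$. For large $b$, (18) and the Hoffman–Wielandt inequality give
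$$2\theta\|\Psi_0\|\le1-\varepsilon,\qquad \theta L-\varphi_{\Psi_0}(\theta)\ge(1+2\varepsilon)L.\tag{20}$$

This $\theta$ is used by the procedure with probability tending to one. Indeed, fourth moments give $\omega=O_P(\sqrt{mL})=o_P(m)$. Also,
$$\sum_{a\ne a'}\langle Y_{a,0}-\bar Y_a,Y_{a',0}-\bar Y_{a'}\rangle$$
has mean of order $mL$ and variance $O(m^2L)$. Hence $m\omega\to\infty$ in probability.

**Step 2: the estimated operators.** For a random symmetric matrix $v$, let $[v]_k$ be the maximum of $\|\langle v,\zeta\rangle\|_{L^k}$ over $\zeta\in\{\zeta_0,\zeta_1,\mu/|\mu|\}$, with $\zeta$ independent of $v$. By (19) and the Marcinkiewicz–Zygmund inequality, $[S_a]_k\lesssim\sqrt{mL}$. For $v$ independent of $\hat\Psi_j$,
$$[\Psi_0v]_k\lesssim[v]_k,\qquad [(\hat\Psi_j-\Psi_0)v]_k\lesssim\sqrt{L/m}\,[v]_{2k}.\tag{21}$$
The first bound follows from (19) and $|\Psi_0v|^2\le C\,\mathbb E(\langle\zeta_0,v\rangle^2\mid v)$. For the second, condition on $(\zeta,v)$ and apply Marcinkiewicz–Zygmund to the $m$ summands. Then apply Hölder's inequality and (19).

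Let $\bar c_a$ be $c_a$ with every $\hat\Psi_j$ replaced by $\Psi_0$. Iterating (21) gives
$$[c_a]_4+[\bar c_a]_4\lesssim\sqrt{L/m},\qquad [c_a-\bar c_a]_4\lesssim L/m.\tag{22}$$
This does not require $\hat\Psi_j$ to be consistent in operator norm.

**Step 3: growth of the statistic.** Let a bar denote the average over $j=0,\dots,\kappa$. For real numbers $x_j$,
$$\log\overline{e^x}\le\bar x+\tfrac12\overline{x^2}+2\sum_j|x_j|^3.$$
If $\max|x_j|\le1$, this follows from Taylor's formula. Otherwise it follows from $\log\overline{e^x}-\bar x\le2\max|x_j|$.

Apply it to $x_j=\langle c_a,Y_{a,j}-\mathbb EY_{a,1}\rangle$, and sum over $a$. Given the $\hat\Psi_j$, the directions $c_a$ are predictable. By (22), the linear and quadratic martingale parts have variances $O(L)$ and $O(L^2/m)$. The cubic terms, the terms $\langle c_a,\mu\rangle^2$, and the replacement of $c_a$ by $\bar c_a$ each cost $O(L\sqrt{L/m})$ in $L^1$. Therefore
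$$\log Z_{t,m}(\theta)\ge\sum_a\Big\{\frac\kappa{\kappa+1}\langle\bar c_a,\mu\rangle-\frac12\Big\langle\bar c_a,\Big(\Psi_0+\frac{\Psi_1}\kappa\Big)\bar c_a\Big\rangle\Big\}-o_P(L).\tag{23}$$

Write $\bar c_a=P_J(s_a)S_a/m$, where $P_J(s)=2\theta\sum_{j\le J}\{2\theta(1-s)\Psi_0\}^j$ has norm at most $C$. Also $S_a=(a-1)\mu+\sum_{a'<a}\xi_{a'}$. The $\xi_{a'}$ are i.i.d. and centered, with covariance $\Psi_1+\Psi_0/\kappa$.

Expand $\langle S_a,P_J\Psi_iP_JS_a\rangle$. Its linear and off-diagonal parts have variance $O(m^2L)$ by (17). Its diagonal part has variance at most $m[P_J\xi_1]_4^4\lesssim mL^2$. Each $\langle\bar c_a,\mu\rangle$ has standard deviation $O(\sqrt L/m)$. The sum in (23) is thus within $o_P(L)$ of its mean.

By (20), $P_J(s)$ is within $C(1-\varepsilon)^J$ in operator norm of
$$P(s)=2\theta\{I-2\theta(1-s)\Psi_0\}^{-1}.$$
By (17), up to an error $\{C/\kappa+C(1-\varepsilon)^J+o(1)\}L$, the mean of the sum equals
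$$m\int_0^1\Big\langle\mu,\Big(sP-\frac{s^2}2P^2\Psi_0\Big)\mu\Big\rangle ds-\frac12\int_0^1s\operatorname{tr}(P^2\Psi_0^2)\,ds.$$
Since $P'=-P^2\Psi_0$, the operator in the first integral is $(s^2P/2)'$. That term equals $\theta m|\mu|^2=\theta L$. Integration by parts shows that the subtracted term is $\varphi_{\Psi_0}(\theta)$.

By (20), for large $\kappa$ and $J$ we have $\log Z_{t,m}(\theta)\ge(1+\varepsilon)L$ with probability tending to one. The average defining $Z_{t,m}$ has $O(\log m)$ terms, and $\log m=o(L)$. Hence the window fails to cross its threshold with probability at most some $\pi_\gamma=o(1)$. This bound is uniform over the class, because the sequence of alternatives was arbitrary.

**Step 4: expected delay.** Fix $\nu\le\lceil2\gamma\rceil$ and put $d=(b+1)(m+\ell+1)$. We can select $\ell$ disjoint post-change windows of $m$ blocks that use distinct reference batches, with the $i$th ending within $id$ observations of the change. Their failure events are independent. Therefore
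$$\mathbb P_\nu(\hat T-\nu+1>id)\le\pi_\gamma^i,\qquad 1\le i\le\ell.$$
Theorem 4.1 gives $\mathbb P_\nu(\hat T\ge\nu)\ge1/2$. Since $\hat T\le3\gamma$,
$$\mathbb E_\nu[\hat T-\nu+1\mid\hat T\ge\nu]\le d+2d\sum_{i\ge1}\pi_\gamma^i+6\gamma\pi_\gamma^\ell.$$
As $\ell\asymp L=o(m)$, the last term tends to zero and $d\sim(1+1/b)(1+10\varepsilon)n^*$. For large $b$, the bound is at most $(1+11\varepsilon+o(1))n^*$. ∎

### A.7 Proof of Corollary 4.5

The order of $n^*$ and parts 1 and 2 follow from Lemmas 2.1 and 2.2 and (3).

For part 3, take $P_0=N(0,R_0)$. A mean shift only increases the divergence. A centered Gaussian law with finite divergence has covariance $A(I+E)A^\top$, and its divergence is $\frac12\operatorname{tr}g(E)$. This tends to zero exactly when $|E|\to0$, and it is then asymptotic to $|E|^2/2$. For such $E$, (2) and (14) give
$$|R_1-R_0|=|\mathcal TE|+O(\lambda|E|^2).$$
We argue along subsequences.

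Suppose $\Delta/\lambda^2\to0$. Then $I_\Delta\sim\Delta/(2\|\Gamma\|)$, so $n^*I_\Delta/L\sim q/(2L\|\Gamma\|)$. Lemma 2.1 and the bound $\varphi_\Gamma(\theta)\ge\theta^2\|\Gamma\|_F^2$ give
$$2L\|\Gamma\|+L\|\Gamma\|_F^2/q\le q\le2L\|\Gamma\|+2\sqrt L\|\Gamma\|_F.$$
The ratio therefore tends to one exactly when $\|\Gamma\|_F=o(\sqrt L\|\Gamma\|)$. By Lemma 2.2, this is the stated condition.

Suppose instead that $\Delta/\lambda^2$ is bounded away from zero. Then so is $I_\Delta$, and $n^*I_\Delta/L\to\infty$. Also $\sigma^2/\lambda^2\asymp(n^*/L)\Delta/\lambda^2\to\infty$, so the stable rank is not $o(\sqrt L)$. Both sides of the equivalence fail in this case. ∎
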